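\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\spn}{\operatorname{span}}

\title{Which Noise Laws Identify Treatment Effects\\ under Unknown Selection Bias?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
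Entry into an observational sample often depends on covariates, treatment and outcome together. \citet{qiu} showed that the population average treatment effect (ATE) is identifiable exactly when models with different effects produce different selected distributions. They checked this condition for particular parametric families, with selection that is either an indicator or bounded away from zero. We solve the condition for additive noise models with an \emph{unknown noise density} and unknown measurable mean functions. The selection probability may be any product of positive functions of $(x,y)$, $(y,t)$ and $(x,t)$, with no lower bound. When the two mean functions have a joint density, conditional effects are identifiable \emph{if and only if} the log-density of the noise is neither a quadratic plus a periodic function nor one of three explicit types of exponential polynomial. The ATE then follows from the covariate distribution. The same criterion handles an additional factor depending on all three variables. For noise with heavier than Gaussian tails, we also determine exactly which mean functions permit identification, allowing a single covariate.
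\end{abstract}

\section{Introduction}

Surveys, registries and biobanks record only the units that pass through some selection process, and ignoring that process biases causal conclusions \citep{heckman}. The problem is hardest when the outcome itself affects selection and nothing is recorded about the excluded units.

\begin{example}[Selection in stages]\label{ex}
A registry is used to study the effect of a diet programme $T$ on blood pressure $Y$. Doctors refer patients on the basis of their history $X$ and their blood pressure. Consent depends on whether a patient followed the programme and how well it went. Record linkage depends on history and programme. The overall selection probability is a product $a(x,y)\,b(y,t)\,c(x,t)$ of unknown functions, each of which can be arbitrarily small.
\end{example}

The main theorem of \citet[Theorem 3.1]{qiu} applies to this example but does not decide it. Its condition asks whether \emph{any} two admissible models with different ATEs share a selected distribution. Those authors verify it for exponential-polynomial densities under indicator selection, and for four parametric families under selection bounded below. In Example~\ref{ex}, the factor $a$ alone can give the selected control group any positive density, so neither the shape nor the tails of that group reveal anything.

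We replace the comparison of all pairs of models by an explicit condition on the true model. Our contributions are as follows.

\textbf{An explicit necessary and sufficient condition.}
Theorem~\ref{thm:main} characterizes identifiability through the noise density alone, and Proposition~\ref{prop:pair} lists every exception. Laplace, logistic, Student and non-Gaussian finite Gaussian mixture noise all identify the effect. Gaussian and Gumbel noise do not. The analyst need not know the noise family.

\textbf{Wider selection classes.}
One theorem covers all six selection graphs in Table~1 of \citet{qiu}, and their products, without a lower bound on the selection probability. We also allow a three-way factor (Proposition~\ref{prop:three}), which gives a class containing every mechanism bounded below. For analytic models we allow deterministic and nondeterministic selection together (Proposition~\ref{prop:det}).

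\textbf{The exact role of heterogeneity.}
For heavy-tailed noise, Theorem~\ref{thm:means} gives a necessary and sufficient condition on the mean functions, in any covariate dimension.

Table~\ref{tab} summarizes the comparison. Appendix~\ref{app:related} discusses related work and the origin of the tools we use.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Outcome model & Selection probability\\
\midrule
\citet{zhang} & additive noise & $b(y)$\\
\citet{qiu}, Prop.~3.3 & exponential-polynomial & an indicator\\
\citet{qiu}, Prop.~3.5 & four parametric families & bounded below\\
\midrule
Proposition~\ref{prop:pair} (iff) & unknown additive noise & $a(x,y)\,b(y,t)\,c(x,t)$\\
Proposition~\ref{prop:three} (iff) & unknown regular additive noise & the same, times a three-way factor\\
Proposition~\ref{prop:det} & analytic means and additive noise & the same, times an indicator\\
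\bottomrule
\end{tabular}
\caption{Identification results that allow the outcome to affect selection.}\label{tab}
\end{table}

\section{Notations and Definitions}

A unit has covariates $X\in\R^d$ with law $P_X$, a treatment $T\in\{0,1\}$ with propensity score $e(t\mid x)\in(0,1)$, and potential outcomes
\[
Y(t)=\mu_t(X)+\varepsilon .
\]
The noise $\varepsilon$ is independent of $(X,T)$ and has density $f$. The functions $\mu=(\mu_0,\mu_1)$ are Borel and $P_X$-integrable. We call them mean functions, although $\varepsilon$ need not be centred, and we call $(f,\mu)$ an \emph{outcome model}. The conditional effect (CATE) is $\tau(x)=\mu_1(x)-\mu_0(x)$, and the ATE is $\mathbb{E}\,\tau(X)$. Only the marginal law of the noise in each arm enters our arguments.

With $s(x,y,t)=\Pr(S=1\mid X=x,Y=y,T=t)$, we observe the law of $(X,Y,T)$ given $S=1$. It is proportional to
\begin{equation}\label{eq:obs}
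s(x,y,t)\,e(t\mid x)\,f(y-\mu_t(x))\,P_X(dx)\,dy .
\end{equation}
We take $P_X$ as known, as do \citet{qiu} in the proof of their Proposition~3.5. It serves only to average $\tau$. We write $\ell=\log f$ and $\Delta_hg=g(\cdot-h)-g$. A tilde marks the objects of a competing model.

\begin{define}[Selection classes]
Let $\cN$ be a linear space of functions of $y$, identified up to null sets. The class $\bS[\cN]$ consists of all $s$ with values in $(0,1]$ of the form
\[
s(x,y,t)=a(x,y)\,b(y,t)\,w(x,y,t),\qquad \log w(x,\cdot,t)\in\cN\ \text{ for $P_X$-a.e.\ $x$ and both $t$},
\]
with $a,b,w$ positive and measurable. We use the space $\cN=\R$ of constants, and for $q\ge0$ the space $\cN_q$ of functions bounded by a multiple of $(1+|y|)^q$.
\end{define}

Thus $\bS[\R]$ is the class of Example~\ref{ex}. The class $\bS[\cN_0]$ also contains every $s$ that is bounded below. Logistic and probit selection with index $\alpha(x,t)+\beta(x,t)y$ lie in $\bS[\cN_1]$ and $\bS[\cN_2]$ respectively, for arbitrary $\alpha$ and $\beta$.

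\begin{define}[Noise classes]
$\bF$ is the class of all bounded, continuous, positive densities on $\R$. A density in $\bF$ belongs to $\bF^{\rm reg}$ if $\ell$ differs by a bounded function from some $\ell_*\in C^\infty$ whose derivatives of all sufficiently high orders are bounded. It belongs to $\bF^{\rm heavy}$ if $\ell(y)=o(y^2)$ as $|y|\to\infty$.
\end{define}

Laplace, logistic and Student densities lie in both subclasses. The class $\bF^{\rm reg}$ also contains finite Gaussian mixtures and all densities with polynomial $\ell$.

\begin{define}[Identifiability]
Fix a noise class $\cF$ and a selection class $\bS$. Two outcome models with noise in $\cF$ are \emph{confusable} if they give the same selected law for some $e,\tilde e$ and some $s,\tilde s\in\bS$. The CATE is \emph{identifiable at} $(f,\mu)$ if $\tilde\tau(X)=\tau(X)$ a.s.\ for every model confusable with $(f,\mu)$. Identifiability of the ATE at $(f,\mu)$ is defined likewise.
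\end{define}

\begin{discussion}
This is the full-population notion that \citet{qiu} call s-ATE-full, stated for one outcome model at a time. If the ATE is identifiable at every member of a collection of models, then their condition holds for that collection. The hypotheses we place on $(f,\mu)$ in our theorems are not imposed on its competitors, which need only have $\tilde f\in\cF$.
\end{discussion}

\section{ATE Identifiability Conditions}

We first state the general condition, then make it explicit for each selection class, and finally relate it to graphical criteria. The proofs are in Appendix~\ref{app:proofs}.

\subsection{A Single Condition on the Noise}

We treat two regimes together:
\[
\text{\emph{pairwise}: }(\cN,\cF)=(\R,\bF),\qquad\qquad
\text{\emph{three-way}: }(\cN,\cF)=(\cN_q,\bF^{\rm reg}).
\]
In both, the selection class is $\bS[\cN]$.

\begin{mdframed}
\begin{cond}[Identifying noise]\label{cond}
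The log-density $\ell$ has the following three properties.
\begin{enumerate}
\item[(C1)] The functions $\Delta_h\ell$, $h\in\R$, span at least three dimensions modulo $\cN$.
\item[(C2)] There is no $p\ne0$ such that $\Delta_p\Delta_h\ell\in\cN$ for all $h$.
\item[(C3)] There is no $\tilde f\in\cF$ such that $\Delta_h(\ell+\tilde\ell)\in\cN$ for all $h$.
\end{enumerate}
\end{cond}
\end{mdframed}

\begin{theorem}[Characterization by the noise]\label{thm:main}
In either regime, let $f\in\cF$ and suppose that $(\mu_0(X),\mu_1(X))$ has a Lebesgue density on $\R^2$. The CATE is identifiable at $(f,\mu)$ if and only if $f$ satisfies Condition~\ref{cond}. More precisely:
\begin{enumerate}
\item \textbf{(Sufficiency)} Under Condition~\ref{cond}, both the CATE and the ATE are identifiable at $(f,\mu)$.
\item \textbf{(Necessity)} Otherwise some confusable model has $\tilde\tau(X)\neq\tau(X)$ a.s. Its ATE is also different whenever $\tau(X)$ has an a.s.\ constant sign.
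\end{enumerate}
\end{theorem}

\begin{discussion}[Intuition for Condition~\ref{cond}]
Regard $u\mapsto\Delta_u\ell$ as a curve in the space of functions modulo $\cN$. At each $x$, the odds of treatment among selected units reveal the chord of this curve from $\mu_0(x)$ to $\mu_1(x)$, up to one unknown vector. We must recover the parameter lengths of these chords without knowing the curve. This fails if the curve is planar, if its velocity is periodic, or if its negative comes from another density. The theorem says that nothing else can go wrong.

The density assumption holds, for instance, when $X$ has a density and the $\mu_t$ are $C^1$ with a.e.\ linearly independent gradients. It requires neither smoothness nor large support.
\end{discussion}

\subsection{Identifiable and Unidentifiable Scenarios}

\begin{proposition}[Cases under pairwise selection]\label{prop:pair}
In the pairwise regime, Condition~\ref{cond} fails if and only if $\ell$ has one of the following forms, with real parameters:
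\begin{enumerate}
\item[(E1)] $c_1y+c_2y^2+g(y)$, where $g$ is periodic;
\item[(E2)] $c_0+c_1y+c_2e^{\lambda y}+c_3g(y)$, where $\lambda\ne0$ and $g(y)$ is $y^2$, $ye^{\lambda y}$ or $e^{\lambda'y}$.
\end{enumerate}
\end{proposition}

\begin{discussion}
Gaussian noise is of type (E1) and Gumbel noise is of type (E2), so non-Gaussianity is not enough. The effect can also be identifiable when neither $\mathbb{E}Y(0)$ nor $\mathbb{E}Y(1)$ is. For example, a small exponential tilt of a Laplace density moves both means, and by Lemma~\ref{lem:elim} it gives a confusable model.
\end{discussion}

\begin{proposition}[Cases under three-way selection]\label{prop:three}
In the three-way regime, Condition~\ref{cond} holds if and only if
\[
\Delta_1^3\ell\notin\cN_q\qquad\text{and}\qquad\ell\notin\cN_{q+1}.
\]
For $f\propto e^{-|y|^\kappa}$ this means $\kappa>q+3$. For $q=0$ and polynomial $\ell$, it means that $f$ is not Gaussian.
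\end{proposition}

\begin{proposition}[Cases under deterministic selection]\label{prop:det}
Let $P_X$ have a density on a connected open set, and restrict all outcome models to real-analytic $\ell,\mu_0,\mu_1$. Consider mechanisms $s\,\mathbf 1_R$, where $s\in\bS[\R]$ and $R$ is any measurable set for which
\[
R_*=\{(x,y):(x,y,0)\in R,\ (x,y,1)\in R\}
\]
has positive measure under $P_X(dx)\,dy$. Models that are confusable under these mechanisms are confusable under $\bS[\R]$. In particular, the sufficiency statement of Theorem~\ref{thm:main} for the pairwise regime extends to them.
\end{proposition}

Gaussian noise is excluded above because $a$ and $b$ are unrestricted. Without those factors the answer is different and elementary. Write $g\asymp g'$ if $g/M\le g'\le Mg$ a.e.\ for some finite $M$.

\begin{proposition}[Cases under selection bounded below]\label{prop:bd}
Let $\cF$ contain all densities on $\R$, including those that vanish somewhere. Let $\bS$ contain all $s$ with $\inf_ys(x,y,t)>0$ for every $(x,t)$. The ATE is identifiable at $(f,\mu)$ if and only if there is no $h\neq0$ with $f(\cdot-h)\asymp f$.
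\end{proposition}

\begin{discussion}
Additive Gaussian, Pareto and log-normal noise therefore identify the ATE under selection bounded below, even when the family is unknown. Laplace noise does not: the counterexample in the proof works for any prescribed lower bound less than one. The Laplace case of \citet[Proposition 3.5]{qiu}, whose proof compares different scales, thus does not cover an unknown location.
\end{discussion}

With one covariate, or with discrete covariates, the mean functions typically have no joint density. The next result covers these designs.

\begin{theorem}[Characterization by the mean functions]\label{thm:means}
Take $\cF=\bF^{\rm heavy}$, $\bS=\bS[\R]$ and $f\in\cF$. Suppose that the law of $(\mu_0(X),\mu_1(X))$ is not concentrated on the union of the diagonal and a finite set. The CATE is identifiable at $(f,\mu)$ if and only if both of the following hold.
\begin{enumerate}
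\item[(H1)] There is no $h>0$ such that $|\tau(X)|\in\{0,h\}$ a.s.
\item[(H2)] There are no $m_0\ne m_1$ such that $\tau(X)\,(\mu_0(X)-m_0)\,(\mu_1(X)-m_1)=0$ a.s.
\end{enumerate}
In that case the ATE is identifiable as well.
\end{theorem}

\begin{discussion}
The simulations of \citet{qiu} use a scalar covariate, cubic mean functions and logistic selection on $Y$, and they remove controls with $|x|>2$. This mechanism is neither an indicator nor bounded below. For additive Laplace noise, Theorem~\ref{thm:means} applied on $|x|\le2$ identifies the CATE there within $\bF^{\rm heavy}$. If the mean functions are known to be polynomials, it identifies the ATE.
\end{discussion}

\subsection{Connections to Graphical Criteria}

\begin{corollary}[Unknown selection graph]\label{cor}
Suppose that $S$ has at most two of $X,T,Y$ as parents, that it is not known which, and that $s>0$. The ATE is identifiable under the sufficient conditions of Theorem~\ref{thm:main} in the pairwise regime, and under those of Theorem~\ref{thm:means}.
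\end{corollary}

\begin{discussion}
Graphical adjustment \citep{correa} fails once $Y\to S$ is present, and \citet{zhang} take $Y$ to be the only parent of $S$. The corollary includes $X\to S\leftarrow Y$ and $T\to S\leftarrow Y$, with no parametric assumption on the outcome.
\end{discussion}

\section{Conclusion}

For additive noise models, we have turned the abstract condition of \citet{qiu} into explicit necessary and sufficient criteria. Outside a short list of noise laws, sufficiently heterogeneous treatment effects remain identifiable under selection that can reshape either arm arbitrarily.

\paragraph{Limitations and future work.}
We assume one additive noise law shared by both arms, so our results do not contain the non-additive families of \citet{qiu}. The classification is incomplete when the mean functions have no joint density and either the noise lies outside $\bF^{\rm heavy}$ or they take only finitely many off-diagonal values. We prove no estimation rates.

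\section*{Impact Statement}

This work is theoretical. Its conclusions rest on the additive noise assumption, which should be examined before they inform a medical or policy decision.

\appendix
\numberwithin{equation}{section}

\section{Related Works}\label{app:related}

\paragraph{Identification through distribution classes.}
The framework of \citet{qiu} builds on that of \citet{cai}. Both use unbounded density ratios to overcome bounded distortions, and Proposition~\ref{prop:bd} adapts that idea to unknown noise. Finite-sample results are available for Gaussian models under selection bounded below \citep{ma}, and for linear regression under unknown truncation \citep{kour}.

\paragraph{Odds ratios and shadow variables.}
The invariance of odds ratios under factorized selection is classical \citep{chen,bp}, and it gives one direction of Lemma~\ref{lem:elim}. Our task is to recover an additive effect from the part of the odds ratio that survives. Shadow-variable methods \citep{dh,zuo} identify effects under outcome-dependent missingness by different means. They exclude a variable from the mechanism, use the observed response rates, and assume completeness.

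\paragraph{Additive noise and translation surfaces.}
Exceptional noise laws described by differential equations appear in \citet{hoyer}. The closest earlier identification result for additive noise under selection is that of \citet{zhang}, for selection on the outcome alone. Log-densities whose translates span a finite-dimensional space arise in location exponential families \citep{ferguson}. Equation \eqref{eq:chord} below is an instance of Lie's problem on surfaces of double translation, whose link with Abel's theorem is classical \citep[Chapter 4]{pp}. The halving of chords in our necessity proof is the simplest case of the universal chord theorem \citep{hopf}.

\section{Definitions and Proofs}\label{app:proofs}

\subsection{More Definitions and Auxiliary Results}

For two outcome models with positive noise densities, put
\[
\rho_t(x,y)=\frac{f(y-\mu_t(x))}{\tilde f(y-\tilde\mu_t(x))},\qquad H=\log(\rho_1/\rho_0).
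\]

\begin{lemma}[Eliminating selection]\label{lem:elim}
The two models are confusable under $\bS[\cN]$ if and only if there is a measurable $K(y)$ with $H(x,\cdot)-K\in\cN$ for $P_X$-a.e.\ $x$.
\end{lemma}

\begin{proof}
Suppose the selected laws agree. Divide the density \eqref{eq:obs} at $t=1$ by its value at $t=0$ and take logarithms. The normalizing constants and the factors $a,\tilde a$ cancel. The factors $b,\tilde b$ contribute a function of $y$ alone. For fixed $x$, the propensities and $w,\tilde w$ contribute an element of $\cN$.

Conversely, take $\tilde e=e$, $s=1/(1+\rho_0+\rho_1)$ and
\[
\tilde s=s\rho_t=(s\rho_0)\cdot e^{tK}\cdot e^{t(H-K)}.
\]
Both mechanisms lie in $\bS[\cN]$, and the two expressions \eqref{eq:obs} coincide.
\end{proof}

\paragraph{The curve of a noise density.}
Fix a regime and $f,\tilde f\in\cF$. Let $\gamma(u)$ and $\tilde\gamma(u)$ be the classes of $\Delta_u\ell$ and $\Delta_u\tilde\ell$ modulo $\cN$. By Lemma~\ref{lem:elim}, confusability means that for some fixed class $K$,
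\begin{equation}\label{eq:chord}
\underbrace{\gamma(u_1)-\gamma(u_0)}_{F(u)}=\underbrace{\tilde\gamma(v_1)-\tilde\gamma(v_0)+K}_{\tilde F(v)}
\end{equation}
holds a.s.\ at $u=\mu(X)$ and $v=\tilde\mu(X)$.

Both curves are smooth in a vector space $E$ on which the translations $\mathsf T_hg=g(\cdot-h)$ act.
\begin{itemize}
\item In the pairwise regime, $E$ is the space of distributions modulo constants. A \emph{functional} is the pairing with a test function of integral zero.
\item In the three-way regime, Taylor's formula shows that $\gamma(u)$ is the class of $\sum_{1\le j<k}(-u)^j\ell_*^{(j)}/j!$ for large $k$. So $\gamma$ and $\tilde\gamma$ are polynomial curves. We let $E$ be the finite-dimensional space they span and allow all linear functionals. This space is translation invariant because $\mathsf T_h\gamma(u)=\gamma(u+h)-\gamma(h)$.
\end{itemize}
In both cases functionals separate points, so each linear form on a finite-dimensional subspace is the restriction of a functional. Derivatives are understood after applying functionals.

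Put $\Gamma=\gamma'$ and $\tilde\Gamma=\tilde\gamma'$. Then
\begin{equation}\label{eq:shift}
\Gamma^{(j)}(u+h)=\mathsf T_h\Gamma^{(j)}(u),\qquad \tilde\Gamma^{(j)}(u+h)=\mathsf T_h\tilde\Gamma^{(j)}(u).
\end{equation}
Any linear relation among these vectors therefore persists when all arguments are shifted by $h$. Let $E_0=\spn\Gamma(\R)=\spn\gamma(\R)$ and $r=\dim E_0\le\infty$. Property (C1) says that $r\ge3$. We use two facts.
\begin{enumerate}
\item[(F1)] If $j\le r$, then $\Gamma(u),\dots,\Gamma^{(j-1)}(u)$ are linearly independent for every $u$. Otherwise, by \eqref{eq:shift}, the functions $\theta\Gamma$ would solve one linear differential equation of order less than $j$, for all functionals $\theta$. That would give $r<j$.
\item[(F2)] If $1\le r<\infty$, then $\mathsf T_h=e^{hA}$ on $E_0$ for a linear map $A$. Hence $\Gamma(u)=e^{uA}\Gamma(0)$ extends to an entire, nowhere vanishing map $\C\to E_0\otimes\C$.
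\end{enumerate}

We also use the following classical result.

\begin{theorem}[Converse of Abel's theorem; \citealp{pp}, Theorem 4.1.1]\label{thm:abel}
Let $C_1,\dots,C_k$ be germs of smooth holomorphic curves in the complex projective plane that meet a line $L_0$ transversally at distinct points. For lines $L$ near $L_0$, let $p_i(L)=L\cap C_i$. Suppose that nonzero holomorphic $1$-forms $\omega_i$ on $C_i$ satisfy $\sum_ip_i^*\omega_i=0$. Then there are a reduced algebraic curve $C$ of degree $k$ containing every $C_i$, and a rational $1$-form $\omega$ on $C$, such that $\omega|_{C_i}=\omega_i$ for all $i$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof sketch.}
For sufficiency, we differentiate \eqref{eq:chord} twice and show that its two sides describe the same curve, up to a shift and a sign. For necessity, we construct one competitor for each way in which Condition~\ref{cond} can fail.

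\begin{lemma}[Rigidity of chords]\label{lem:rigid}
Let $r\ge3$ and $K\in E$. For Lebesgue-a.e.\ $u\in\R^2$, every $v\in\R^2$ satisfying \eqref{eq:chord} has one of the properties
\[
\text{\rm(A)}\quad\tilde\Gamma(v_0)=\Gamma(u_0)\ \text{ and }\ \tilde\Gamma(v_1)=\Gamma(u_1);\qquad\qquad
\text{\rm(B)}\quad\tilde\Gamma(v_1)=-\Gamma(u_0).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: general position.}
Call $u$ \emph{good} in the following cases. If $r\ge4$, the four vectors $\Gamma(u_0),\Gamma(u_1),\Gamma'(u_0),\Gamma'(u_1)$ must be independent. If $r=3$, the vectors $\Gamma(u_0),\Gamma(u_1),\Gamma'(u_i)$ must be independent for each $i$. By \eqref{eq:shift}, goodness depends only on $h=u_1-u_0$. We claim that the bad values of $h$ have no accumulation point.

If $r=3$, they are zeros of $\det(\Gamma(0),\Gamma'(0),\Gamma(\pm h))$. These functions are analytic by (F2), and not identically zero by (F1).

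If $r\geq4$, fix $h_*$ and let $\Pi_0=\spn(\Gamma(0),\Gamma'(0))$. By (F1), the vectors $\Gamma^{(j)}(h_*)$, $0\le j\le3$, span at least two dimensions modulo $\Pi_0$. So there are functionals $\theta_1,\theta_2$ vanishing on $\Pi_0$ such that the functions $g_i=\theta_i\Gamma$ have independent cubic Taylor polynomials at $h_*$. After a linear change, they vanish there to finite orders $n_1<n_2$. Their Wronskian $g_1g_2'-g_1'g_2$ then vanishes to order exactly $n_1+n_2-1$, so it is nonzero in a punctured neighbourhood of $h_*$. There $\Gamma(h),\Gamma'(h)$ are independent modulo $\Pi_0$.

The good points thus form an open set of full measure.

\emph{Step 2: differentiating the equation.}
Near a good point, choose a pair of functionals $\Lambda:E\to\R^2$ such that $\Lambda F$ is a diffeomorphism on a neighbourhood $O$ consisting of good points. Countably many such neighbourhoods cover the good set, so it suffices to treat one. Define the smooth map
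\[
\Phi=(\Phi_0,\Phi_1)=(\Lambda F|_O)^{-1}\circ\Lambda\tilde F
\]
on the open set where it makes sense, and let $Z=\{v:F(\Phi(v))=\tilde F(v)\}$. This set is relatively closed. Every solution of \eqref{eq:chord} with $u\in O$ has $v\in Z$ and $u=\Phi(v)$.

Discard the critical values of $\Phi$, which form a null set by Sard's theorem. Discard also the image of those points of $Z$ that are not Lebesgue density points of $Z$. This is a smooth image of a null set, hence null. At any remaining solution, $D\Phi(v)$ is invertible and $v$ is a density point of $Z$.

All derivatives of a smooth real function vanish at a density point of its zero set. Otherwise its lowest nonzero Taylor term would keep it nonzero on an open cone near that point. Hence all derivatives of $F\circ\Phi-\tilde F$ vanish at $v$.

Write $\alpha_j=\partial_j\Phi_0(v)$, $\beta_j=\partial_j\Phi_1(v)$ and $\Pi=\spn(\Gamma(u_0),\Gamma(u_1))$. The first derivatives and the mixed second derivative give
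\begin{gather}
\tilde\Gamma(v_1)=\beta_1\Gamma(u_1)-\alpha_1\Gamma(u_0),\qquad
\tilde\Gamma(v_0)=\alpha_0\Gamma(u_0)-\beta_0\Gamma(u_1),\label{eq:first}\\
\beta_0\beta_1\Gamma'(u_1)-\alpha_0\alpha_1\Gamma'(u_0)\in\Pi.\label{eq:mixed}
\end{gather}

\emph{Step 3: $\alpha_0\alpha_1=\beta_0\beta_1=0$.}
For $r\ge4$ this follows from \eqref{eq:mixed} and goodness. For $r=3$, neither $\Gamma'(u_i)$ lies in $\Pi$, so the two products are both zero or both nonzero. Suppose that both are nonzero.

By \eqref{eq:first}, \eqref{eq:shift} and the invertibility of $D\Phi(v)$, the curve $\tilde\Gamma$ spans the same space $E_0$ as $\Gamma$. Then $K\in E_0$, and $F,\tilde F,\Phi$ are analytic by (F2). So $F\circ\Phi=\tilde F$ on a complex neighbourhood of $v$, and \eqref{eq:first} holds throughout it. After moving $v$ slightly in $\R^2$, we may also assume that $v$ is good for $\tilde\Gamma$, by Step~1.

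In the projective plane of $E_0\otimes\C$, consider four germs: those of $\zeta\mapsto[\Gamma(\zeta)]$ at $u_0$ and $u_1$, and those of $\zeta\mapsto[\tilde\Gamma(\zeta)]$ at $v_0$ and $v_1$. They meet the line $L_0$ determined by $\Pi$. The four points are distinct by \eqref{eq:first}, since $D\Phi(v)$ is invertible and has no zero entry. The germs are smooth and transversal to $L_0$ by goodness.

A nearby line meets each of the first two germs once, so the parameters $(u_0,u_1)$ of these intersections are local coordinates on the space of lines. By \eqref{eq:first}, the line meets the other two germs at the parameters $(v_0,v_1)=\Phi^{-1}(u)$. Choose a linear form $\theta$ on $E_0$ that is nonzero at the four points. The differential of \eqref{eq:chord} gives
\[
\theta\Gamma(u_1)\,du_1-\theta\Gamma(u_0)\,du_0-\theta\tilde\Gamma(v_1)\,dv_1+\theta\tilde\Gamma(v_0)\,dv_0=0 .
\]
Theorem~\ref{thm:abel} provides an algebraic curve $C$ and a rational form $\omega$ on it that restricts to these four signed forms.

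The nonconstant holomorphic map $\pi(\zeta)=[\Gamma(\zeta)]$ is defined on all of $\C$, and its image lies in $C$ by the identity theorem. Thus $\pi^*\omega$ is a meromorphic form on $\C$. It equals $\theta\Gamma(\zeta)\,d\zeta$ near $u_1$ and $-\theta\Gamma(\zeta)\,d\zeta$ near $u_0$. This is impossible, because $\theta\Gamma$ is entire and not identically zero.

\emph{Step 4: the scale.}
By Step~3 and invertibility, $D\Phi(v)$ is diagonal or antidiagonal.

If it is diagonal, then $\tilde\Gamma(v_1)=\beta_1\Gamma(u_1)$ with $\beta_1\ne0$. Shifting this relation by \eqref{eq:shift} and differentiating gives $\tilde\Gamma'(v_1)=\beta_1\Gamma'(u_1)$. On the other hand, the vanishing of $\partial_1^2(F\circ\Phi-\tilde F)$ gives $\tilde\Gamma'(v_1)-\beta_1^2\Gamma'(u_1)\in\Pi$. Since $\Gamma'(u_1)\notin\Pi$, we get $\beta_1=1$. The same argument gives $\alpha_0=1$, which is (A).

If it is antidiagonal, then $\tilde\Gamma(v_1)=-\alpha_1\Gamma(u_0)$ with $\alpha_1\neq0$. Now $\tilde\Gamma'(v_1)=-\alpha_1\Gamma'(u_0)$ and $\tilde\Gamma'(v_1)+\alpha_1^2\Gamma'(u_0)\in\Pi$. So $\alpha_1=1$, which is (B).
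\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(Sufficiency)}
Take a confusable model and the corresponding $K$. Since $\mu(X)$ has a density, (C1) and Lemma~\ref{lem:rigid} show that a.s.\ (A) or (B) holds at $u=\mu(X)$, $v=\tilde\mu(X)$.

In case (B), \eqref{eq:shift} gives $\Gamma+\tilde\Gamma(\cdot+c)=0$ with $c=v_1-u_0$. Integrating, $\Delta_h(\ell+\tilde\ell(\cdot-c))\in\cN$ for all $h$. This contradicts (C3), since $\cF$ is closed under translation.

In case (A), \eqref{eq:shift} gives $\Gamma(\cdot+u_0-v_0)=\tilde\Gamma=\Gamma(\cdot+u_1-v_1)$. So $\Gamma(\cdot+p)=\Gamma$ for $p=\tau(X)-\tilde\tau(X)$. Integrating, $\gamma(h+p)-\gamma(p)-\gamma(h)=0$ for all $h$, that is, $\Delta_p\Delta_h\ell\in\cN$. By (C2), $p=0$.

\textbf{(Necessity)}
Note that $\tau(X)\neq0$ a.s. In each case below we exhibit a model satisfying \eqref{eq:chord}.

If (C2) fails, then $\gamma(u+p)=\gamma(u)+\gamma(p)$ for all $u$. Take $\tilde f=f$ and $\tilde\mu=(\mu_0,\mu_1+p)$, so that $\tilde\tau=\tau+p$.

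If (C3) fails, then $\tilde\gamma=-\gamma$ for some $\tilde f\in\cF$. Take $\tilde\mu=(\mu_1,\mu_0)$, so that $\tilde\tau=-\tau$.

Suppose (C1) fails. If $r=0$ then (C2) fails too, so let $r\in\{1,2\}$. The map $A$ in (F2) has real eigenvalues. Indeed, it is nilpotent in the three-way regime. In the pairwise regime, a nonreal pair would give
\[
\ell(y)=c_0+c_1y+c_2e^{\lambda y}\cos(\nu y+\varphi),\qquad\nu\neq0.
\]
Then $\ell\ge c_0$ on a set of infinite measure, which is impossible for a density.

A left eigenvector $\theta$ of $A$ satisfies $\theta\Gamma(u)=e^{\lambda u}\theta\Gamma(0)$. This is nonzero because $\Gamma$ spans $E_0$, and we may take it to be positive. So $\xi=\theta\gamma(u)$ is strictly increasing in $u$, and the curve is the graph of a continuous function $\phi(\xi)$. We set $\phi=0$ if $r=1$.

For $u_0<u_1$, put $\xi_i=\theta\gamma(u_i)$ and $\delta=(\xi_1-\xi_0)/2$. The values of $\phi(\xi+\delta)-\phi(\xi)$ at $\xi_0$ and $\xi_0+\delta$ have average $(\phi(\xi_1)-\phi(\xi_0))/2$. This average is therefore attained on $[\xi_0,\xi_0+\delta]$. The least point where it is attained is lower semicontinuous in $u$, hence Borel. We obtain a Borel choice of a proper subinterval $[v_0,v_1]\subset[u_0,u_1]$, with $v_0<v_1$, such that
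\[
2\bigl(\gamma(v_1)-\gamma(v_0)\bigr)=\gamma(u_1)-\gamma(u_0).
\]
For $u_0>u_1$, exchange the indices. Now take $\tilde f\propto f^2$, which lies in $\cF$ and has $\tilde\gamma=2\gamma$. Take $\tilde\mu=v(\mu)$, whose components lie between $\mu_0$ and $\mu_1$ and so are integrable. Then $0<\tilde\tau/\tau<1$ a.s.

In all three cases $\tilde\tau\ne\tau$ a.s., and the ATEs differ if $\tau$ has constant sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:means}}

Let $\mathcal R$ be the ring of finite sums $\sum_ic_iz^{h_i}$ with real coefficients and real exponents, viewed as functions of $z>0$. The \emph{width} of a nonzero element is its largest exponent minus its smallest. The ring has no zero divisors, and widths add under multiplication. It acts on functions by $z^hg=g(\cdot-h)$.

\begin{lemma}\label{lem:free}
If $f\in\bF^{\rm heavy}$ and $0\ne Q\in\mathcal R$, then $Q\ell$ is not constant.
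\end{lemma}

\begin{proof}
Otherwise $(z-1)Q\ell=0$. The Fourier transform of the tempered distribution $\ell$ is then supported on the real zeros of a nonzero entire function, a discrete set. Let $k$ be a Schwartz probability density with compactly supported Fourier transform. The transform of $g=\ell*k$ has finite support, so $g(y)=\sum_{j\le m}y^jA_j(y)$ with real finite trigonometric sums $A_j$.

By almost periodicity, each value of $A_j$ is a limit point of $A_j(y)$ both as $y\to+\infty$ and as $y\to-\infty$. Since $g=o(y^2)$, it follows that $g=yA_1+A_0$. Jensen's inequality gives $e^g\le f*k$, so $g\to-\infty$ at both ends. This forces $A_1\le0$ and $A_1\ge0$. Then $g=A_0$ is bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
Put $U_x=z^{\mu_1(x)}-z^{\mu_0(x)}$ and $V_x=z^{\tilde\mu_1(x)}-z^{\tilde\mu_0(x)}$. At $z=1$ both vanish, with derivatives $\tau(x)$ and $\tilde\tau(x)$. By Lemma~\ref{lem:elim}, confusability means that $U_x\ell-V_x\tilde\ell$, modulo constants, is the same for all $x$ in a set of full measure. The class $\bF^{\rm heavy}$ is closed under translations and normalized products.

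\textbf{(Sufficiency)}
Let $x$ range over that set of full measure. By (H1), choose $x_1,x_2$ with $0<|\tau(x_1)|<|\tau(x_2)|$. Put $Q=U_{x_1}-U_{x_2}\neq0$ and $\tilde Q=V_{x_1}-V_{x_2}$. Modulo constants,
\[
Q\ell=\tilde Q\tilde\ell,\qquad
\tilde Q(U_x-U_{x_1})\ell=\tilde Q(V_x-V_{x_1})\tilde\ell=Q(V_x-V_{x_1})\ell .
\]
Lemma~\ref{lem:free} gives $\tilde Q\neq0$ and, for a fixed $W\in\mathcal R$,
\begin{equation}\label{eq:ring}
QV_x=\tilde QU_x+W\qquad\text{for all }x.
\end{equation}
We claim that $\tilde Q=\pm z^cQ$ for some $c$.

\emph{Step 1: the claim when $W=0$.}
Here $V_{x_1},V_{x_2}\ne0$ and $V_{x_1}U_{x_2}=V_{x_2}U_{x_1}$. Second derivatives at $z=1$ give $\tilde\tau(x_i)=\kappa\tau(x_i)$ with a common $\kappa$. Comparing widths gives $(|\kappa|-1)(|\tau(x_1)|-|\tau(x_2)|)=0$. So $|\kappa|=1$ and $V_{x_1}=\pm z^cU_{x_1}$. The claim follows from \eqref{eq:ring}.

\emph{Step 2: the claim when $W\ne0$.}
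For a given $x$, write $u=\mu(x)$ and $v=\tilde\mu(x)$. Equation \eqref{eq:ring} consists of five blocks,
\[
Qz^{v_1},\quad -Qz^{v_0},\quad \tilde Qz^{u_1},\quad -\tilde Qz^{u_0},\quad W,
\]
with offsets $v_1,v_0,u_1,u_0,0$. Join two blocks if they share an exponent. The equation then holds separately on each connected component.

Along an edge, the offset changes by a difference of two exponents of $Q,\tilde Q,W$. So every block in the component of $W$ has its offset in a finite set that does not depend on $x$. By hypothesis, we can therefore fix $x_*$ with $u_0\neq u_1$ for which the two $\tilde Q$-blocks are not both in the component of $W$. Write $U_*=U_{x_*}$ and $V_*=V_{x_*}$.

Suppose first that the two $\tilde Q$-blocks share a component. That component and the component of $W$ must each contain one $Q$-block. Hence $\tilde QU_*=\sigma Qz^{c}$ and $W=-\sigma Qz^{c'}$ for some $c,c'$ and a sign $\sigma$. Multiplying \eqref{eq:ring} by $U_*$ and cancelling $Q$ gives
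\[
U_*V_x=\sigma(z^cU_x-z^{c'}U_*).
\]
The derivative at $z=1$ gives $\tau(x)=\tau(x_*)$ for all $x$, contradicting (H1).

So the two $\tilde Q$-blocks lie in different components. After exchanging the arms in both models if necessary, $\tilde Qz^{u_1}$ is not in the component of $W$. It then equals the sum of the $Q$-blocks in its own component. If there is one such block, the claim follows. If there are two, then $QV_*=\tilde Qz^{u_1}$ and $W=\tilde Qz^{u_0}$, and \eqref{eq:ring} becomes
\[
z^{u_1}V_x=V_*\,(U_x+z^{u_0}).
\]
The derivative at $z=1$ gives $\tilde\tau(x)=\tilde\tau(x_*)\neq0$. Comparing widths, $U_x+z^{u_0}$ has a single term. So $\mu_0(x)=u_0$ whenever $\tau(x)\ne0$, contradicting (H2). The claim is proved.

\emph{Step 3: conclusion.}
If $\tilde Q=-z^cQ$, then $Q(\ell+z^c\tilde\ell)$ is constant. This contradicts Lemma~\ref{lem:free} for the density proportional to $f\,\tilde f(\cdot-c)$. Hence $\tilde Q=z^cQ$, and by \eqref{eq:ring} the element $D=z^{-c}V_x-U_x$ does not depend on $x$.

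Suppose $D\neq0$. Choose $x$ with $\tau(x)\neq0$ such that some $\mu_t(x)$ is not an exponent of $D$. The corresponding term of $U_x$ is then also a term of $z^{-c}V_x=U_x+D$. Subtracting, $D=z^{m_0}-z^{m_1}$ for some $m_0\ne m_1$. For every $x$ with $\tau(x)\neq0$, the sum
\[
z^{\mu_1(x)}-z^{\mu_0(x)}+z^{m_0}-z^{m_1}=z^{-c}V_x
\]
must contain a cancellation. So $\mu_0(x)=m_0$ or $\mu_1(x)=m_1$, contradicting (H2). Thus $D=0$, and the derivative at $z=1$ gives $\tilde\tau=\tau$.

\textbf{(Necessity)}
If (H1) fails, let $m=\min(\mu_0,\mu_1)$, $\tilde\mu_t=(\mu_t+m)/2$ and $\tilde f\propto f\,f(\cdot-h/2)$. Then $V_x(1+z^{h/2})=U_x$, so the models are confusable, and $\tilde\tau=\tau/2$.

If (H2) fails, let $\tilde f=f$ and
\[
(\tilde\mu_0,\tilde\mu_1)=
\begin{cases}
(m_1,\mu_1)&\text{where }\mu_0=m_0,\\
(\mu_0,m_0)&\text{where }\mu_0\ne m_0\text{ and }\mu_1=m_1,\\
(m_1,m_0)&\text{elsewhere.}
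\end{cases}
\]
Then $V_x=U_x+z^{m_0}-z^{m_1}$ a.s. The models are confusable, and $\tilde\tau=\tau+m_0-m_1$.
\end{proof}

\subsection{Proof of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Property (C3) always holds. Its failure would make $\ell+\tilde\ell$ affine, whereas $f\tilde f$ is integrable.

Property (C2) fails exactly when $\Delta_p\ell$ is affine for some $p\neq0$. Subtracting a quadratic with the same $p$-difference shows that this is (E1).

By (F1), property (C1) fails exactly when a nontrivial linear combination of the distributions $\ell',\ell'',\ell'''$ is constant. Equivalently, $\ell''$ solves a second-order homogeneous equation with real constant coefficients. Distributional solutions of such equations are classical. Nonreal roots were excluded in the proof of Theorem~\ref{thm:main}. A double root at zero gives a polynomial of degree at most three, which is quadratic by integrability and so falls under (E1). The remaining root pairs $\{0,\lambda\}$, $\{\lambda,\lambda\}$ and $\{\lambda,\lambda'\}$ give exactly (E2).
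\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $m$ be the degree of the polynomial curve $\gamma$, with $m=0$ if $\gamma=0$. Since $\gamma(0)=0$, we have $r\le m$. A linear relation among $\Gamma(0),\dots,\Gamma^{(m-1)}(0)$ would hold at every $u$ by \eqref{eq:shift}, which is impossible for polynomials of distinct degrees. Hence $r=m$.

The third difference of $\gamma$ at $u$ is the class of $\mathsf T_u\Delta_1^3\ell$. So (C1) is equivalent to $\Delta_1^3\ell\notin\cN_q$. It implies (C2), because a periodic polynomial is constant.

If (C3) fails, summing $\Delta_1(\ell+\tilde\ell)\in\cN_q$ gives $\ell+\tilde\ell\in\cN_{q+1}$. Both terms are bounded above, so $\ell\in\cN_{q+1}$. Conversely, let $\ell\in\cN_{q+1}$. For large $M$, the density
\[
\tilde f\propto\exp\bigl\{-\ell(y)-M(1+y^2)^{(q+1)/2}\bigr\}
\]
lies in $\bF^{\rm reg}$ and violates (C3).

For $f\propto e^{-|y|^\kappa}$, the third difference of $\ell$ is $O(|y|^{\kappa-3})$ at infinity, and has exactly that order if $\kappa>3$. A polynomial log-density has even degree, so it is either quadratic or of degree at least four. The two examples follow.
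\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
If the selected laws agree, the two sets $R$ and $\tilde R$ agree up to a null set. The computation in Lemma~\ref{lem:elim} gives $H(x,y)=K(y)+c(x)$ on a bounded subset of $R_*$ of positive Lebesgue measure. By two applications of the Cauchy--Schwarz inequality, the quadruples $(x,x',y,y')$ with all four corners in this subset have positive measure. On them,
\[
H(x,y)-H(x',y)-H(x,y')+H(x',y')=0 .
\]
The left side is real-analytic on a connected open set, so it vanishes identically. Thus $H(x,\cdot)-H(x',\cdot)$ is constant for all $x,x'$, and Lemma~\ref{lem:elim} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bd}]
Equal selected laws give $f(\cdot-\mu_t(x))\asymp\tilde f(\cdot-\tilde\mu_t(x))$ for a.e.\ $x$ and both $t$. Eliminating $\tilde f$ gives $f(\cdot-h)\asymp f$ with $h=\tau(x)-\tilde\tau(x)$. This proves sufficiency.

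Conversely, let $f(\cdot-h)\asymp f$ with $h\neq0$. Take $\tilde f=f$, $\tilde\mu=(\mu_0,\mu_1+h)$ and $\tilde e=e$. Let $s=\min(1,1/\rho_t)$ and $\tilde s=\min(1,\rho_t)$, with $0/0=1$. After a change on a null set, both are bounded below. They give the same selected law, and the ATEs differ by $h$. For standard Laplace noise, both mechanisms are at least $e^{-|h|}$.
\end{proof}

\subsection{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under any such graph, $s$ is a positive function of $(x,y)$, of $(y,t)$ or of $(x,t)$. All these mechanisms belong to the single class $\bS[\R]$. Models that are confusable under any two of the graphs are therefore confusable under $\bS[\R]$, and Theorems~\ref{thm:main} and~\ref{thm:means} apply.
\end{proof}

\end{document}
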